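\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\AG}{\mathtt{AG}}
\newcommand{\ST}{\mathtt{ST}}
\newcommand{\AC}{\mathtt{AC}}
\newcommand{\AP}{\mathtt{AP}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\lab}{\mathtt{lab}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\XX}{\mathrm{X}}
\newcommand{\com}[1]{\langle #1\rangle}
\newcommand{\rel}[1]{\mathsf{r}_{#1}}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\until}{\mathbin{\mathsf{U}}}
\newcommand{\ATLsc}{\mathsf{ATL}^*_{sc}}
\newcommand{\fm}[1]{\mathit{#1}}
\newcommand{\tr}{\mathrm{tr}}

\title{Axiomatizability and decidability of ATL with strategy contexts under seriality, independence of agents, or determinism}
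\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength{\parskip}{0.5em}

\begin{abstract}
\noindent Li and Ju obtained eight coalition logics by keeping or dropping each of three assumptions about concurrent games: seriality, independence of agents, and determinism. All eight have complete axiomatic systems.
We determine how far this extends to $\mathsf{ATL}^*$ with strategy contexts, where agents commit to strategies and revise them in response to each other. Strategies depend on the history of states, and commitments are required to be jointly executable.
We show that the logic is recursively axiomatizable exactly when there is one agent, or there are two agents and determinism is assumed. In all other cases, validity is many-one equivalent to validity in full second-order logic.
The logic is decidable exactly when there is one agent, or there are two agents and determinism is assumed while independence is not.
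Axiomatizability comes from a reduction to first-order logic, which works for every recursively axiomatized first-order class of deterministic two-agent games.
We also settle the conjecture that Basic Strategy Logic has no recursive axiomatization: with perfect recall, it is true for three or more agents and false for one or two.

\medskip
\noindent\textbf{Keywords:} strategy contexts, general concurrent game models, independence of agents, determinism, axiomatizability, decidability
\end{abstract}

\section{Introduction}

\subsection{Eight coalition logics}

Coalition Logic \cite{Pau02} describes what groups of agents can ensure in one step. Alternating-time Temporal Logic $\mathsf{ATL}$ \cite{AHK02} and Strategy Logic $\mathsf{SL}$ \cite{MMPV14} extend it to long-term strategies. All three are interpreted over concurrent game models.

Li and Ju \cite{LJ24a} questioned three assumptions built into these models. \emph{Seriality} says that the game never stops. \emph{Independence of agents} says that whatever disjoint coalitions can do separately, they can do simultaneously. \emph{Determinism} says that the actions of all agents fix the next state. In \cite{LJ24b}, they considered all eight combinations of these assumptions and gave one completeness proof for the eight resulting logics. They closed by asking about complexity and about temporal extensions. The framework has since been carried over to the language of $\mathsf{ATL}$; see the account in \cite[Section~1.5]{CJA26}.

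In the one-step language, each assumption costs one axiom, and the logic stays complete and decidable. This leaves open whether the assumptions matter for the languages in which completeness and decidability are really in doubt.

\subsection{Logics with strategy contexts}

In $\mathsf{ATL}$, every strategic operator discards the strategies chosen earlier. Thus, one cannot say that an agent has a profitable deviation from a given strategy profile, or that another agent has an answer to the deviation. In $\mathsf{ATL}^*$ with strategy contexts, $\ATLsc$ \cite{BDLM09,LM15}, an agent keeps her strategy until the formula replaces or releases it. Over the usual models, this is essentially $\mathsf{SL}$ with one strategy variable per agent, which Goranko \cite{Gor23} calls Basic Strategy Logic, $\mathsf{BSL}$.

Troquard and Walther \cite{TW12} proved that satisfiability with strategy contexts is undecidable. They used products of three or more copies of $\mathsf{S5}$, and the product structure is supplied by the independence of agents. Laroussinie and Markey \cite{LM13} recovered decidability for turn-based games and for a bounded number of actions.

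Undecidability does not exclude a complete axiomatic system. Catta, Galimullin and Murano \cite{CGM25} reopened the question of whether $\mathsf{SL}$ has one, and they record the conjecture that $\mathsf{BSL}$ has none. Pshenitsyn \cite{Psh26} answered the question for $\mathsf{SL}$: satisfiability is as hard as true second-order arithmetic, already for the next-time Boolean-goal fragment. That fragment has an unlimited supply of strategy variables, whereas a context holds only one strategy per agent.

\subsection{Our work}

We interpret $\ATLsc$ over the eight classes of models. Li and Ju's operator quantifies over \emph{available} joint actions. Accordingly, a coalition may only commit to strategies that can be executed together with the commitments of the other agents. For every class and every number $n$ of agents, we determine the degree of unsolvability of validity (Theorem~\ref{thm:main}).

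\begin{center}
\begin{tabular}{l|ccc}
Assumptions (with or without seriality) & $n=1$ & $n=2$ & $n\geq3$\\ \hline
determinism, without independence & decidable & decidable & second-order\\
determinism and independence & decidable & $\Sigma^0_1$-complete & second-order\\
determinism not assumed & decidable & second-order & second-order
\end{tabular}
\end{center}

\noindent Here, ``second-order'' means many-one equivalent to validity in full second-order logic. We call a logic \emph{recursively axiomatizable} if its valid formulas are recursively enumerable. We do not give a finite Hilbert system.

With two agents, the usual models give an axiomatizable but undecidable logic. Dropping independence makes it decidable. Dropping determinism as well makes it as hard as second-order logic. So the decidable cases lie strictly between the models of Coalition Logic and those of Minimal Coalition Logic.

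The positive results rest on one observation. With two agents and determinism, the two strategies in a context jointly determine a single play, so they can exchange very little information. We use this to unfold every model into a tree, called a \emph{scaffold}, without changing the truth of formulas. The unfolding destroys independence, and it yields decidability when independence is not required. We then show that, inside each one-step game, a formula needs only a bounded part of the unfolding. This reduces validity to finitely many first-order questions about one-step games (Theorem~\ref{thm:reduction}), although strategies are second-order objects.

If a pair of actions may have many outcomes, because of nondeterminism or a third agent, two agents can hand whole sets of states back and forth. Two strategy variables then do the work of arbitrarily many. This gives the second-order lower bound. A tiling argument supplies the remaining lower bound in the table. It follows that $\mathsf{BSL}$ with perfect recall is recursively axiomatizable exactly when $n\leq2$, and we show that this remains so if strategies observe past actions (Corollary~\ref{cor:bsl}).

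Several tools come from earlier work. Strategies are used to simulate set quantifiers in \cite{LM15,Psh26}. Regaining decidability by admitting only some tuples, and then unravelling, is familiar from guarded logics \cite{ANB98}. The tree automata are due to Walukiewicz \cite{Wal02}, and our satisfiability game follows the one of Fontaine, Leal and Venema \cite{FLV10}.

Section~\ref{sec:logics} defines the logics. Section~\ref{sec:upper} proves the positive results, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:class} assembles the classification, and Section~\ref{sec:further} lists some open questions.

\section{A family of eight logics with strategy contexts}\label{sec:logics}

\subsection{Models and three properties}

Fix a set of agents $\AG=\{1,\dots,n\}$, where $n\geq1$, and a countably infinite set $\AP$ of atomic propositions. In coalitions, we often omit braces.

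\begin{definition}[General concurrent game models \cite{LJ24b}]
A \textbf{model} is a tuple $M=(\ST,\AC,\out,\lab)$, where $\ST$ and $\AC$ are nonempty sets of states and actions, of any cardinality, $\out:\ST\times\AC^{\AG}\to\mathcal P(\ST)$, and $\lab:\ST\to\mathcal P(\AP)$.

For $C\subseteq\AG$ and a joint action $\alpha\in\AC^C$, the set $\out_C(s,\alpha)$ of \textbf{outcomes} of $\alpha$ at $s$ is the union of the sets $\out(s,\rho)$ over all profiles $\rho\in\AC^{\AG}$ extending $\alpha$. We call $\alpha$ \textbf{available} at $s$ if it has an outcome there. The elements of $\out_\emptyset(s,\emptyset)$ are the \textbf{successors} of $s$. A state without successors is \textbf{terminal}.
\end{definition}

Actions of two different agents are \textbf{compatible} at $s$ if together they form an available joint action.

\begin{definition}[Three properties]
A model is
\begin{itemize}
\item \textbf{serial} ($\mathsf S$) if it has no terminal state;
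\item \textbf{independent} ($\mathsf I$) if, at each state, the union of available joint actions of two disjoint coalitions is available;
\item \textbf{deterministic} ($\mathsf D$) if, at each state, each available profile has exactly one outcome.
\end{itemize}
\end{definition}

Let $\ES=\{\epsilon,\mathsf S,\mathsf I,\mathsf D,\mathsf{SI},\mathsf{SD},\mathsf{ID},\mathsf{SID}\}$. For $\XX\in\ES$, an \textbf{$\XX$-model} is a model that has at least the properties listed in $\XX$. Following \cite{CJ25}, we call a model \textbf{clear} if, at each state, distinct profiles have disjoint sets of outcomes.

\subsection{Language}

\begin{definition}[The language of $\ATLsc$]
State formulas $\phi$ and path formulas $\psi$ are given as follows, where $p\in\AP$ and $C\subseteq\AG$:
\[
\phi::=\top\mid p\mid\neg\phi\mid\phi\wedge\phi\mid\rel C\phi\mid\com C\psi,
\qquad
\psi::=\phi\mid\neg\psi\mid\psi\wedge\psi\mid\nxt\psi\mid\psi\until\psi.
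\]
\end{definition}

The formula $\com C\psi$ says that $C$ can commit to strategies which, with the standing commitments of the others, ensure $\psi$. The operator $\rel C$ releases $C$ from its commitments. The \textbf{quantifier depth} of a formula is the nesting depth of its operators $\com C$. For state formulas $\phi$, put $[C]\phi:=\neg\com C\neg\phi$ and $\Box\phi:=\com\emptyset\nxt\phi$.

\subsection{Semantics}

A \textbf{history} is a nonempty finite sequence of states in which each state after the first is a successor of the preceding one. Words such as ``terminal'' and ``available'', applied to a history, refer to its last state. A \textbf{strategy} of an agent assigns to each nonterminal history an action available to that agent. A \textbf{context} $\kappa$ gives a strategy $\kappa_i$ to each agent $i$ of some coalition $\dom(\kappa)$. It prescribes a joint action $\kappa(h)$ at each nonterminal history $h$. If $\sigma$ is another context, $\kappa[\sigma]$ agrees with $\sigma$ on $\dom(\sigma)$ and with $\kappa$ elsewhere.

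\begin{definition}[Executable contexts and plays]
Let $\Reach(h,\kappa)$ be the least set of histories that contains $h$ and, with each nonterminal $g$, contains $gt$ for every outcome $t$ of $\kappa(g)$.

The context $\kappa$ is \textbf{executable} at $h$ if $\kappa(g)$ is available for every nonterminal $g\in\Reach(h,\kappa)$. A \textbf{play} of $\kappa$ from $h$ is a sequence of states that extends $h$, is infinite or ends in a terminal state, and has all its finite prefixes from $h$ on in $\Reach(h,\kappa)$.
\end{definition}

A context with at most one agent is always executable, and so is every context in an independent model. An executable context has at least one play.

\begin{definition}[Semantics]\label{def:sem}
An atom is true at a history if it labels the last state. The Boolean clauses are as usual. Further:

\begin{tabular}{lcp{22em}}
$M,h,\kappa\Vdash\rel C\phi$ & iff & $M,h,\kappa|_{\dom(\kappa)\setminus C}\Vdash\phi$;\\
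$M,h,\kappa\Vdash\com C\psi$ & iff & for some context $\sigma$ with domain $C$, $\kappa[\sigma]$ is executable at $h$, and every play of $\kappa[\sigma]$ from $h$ satisfies $\psi$ under $\kappa[\sigma]$ at the last position of $h$.
\end{tabular}

\noindent A play satisfies a state formula under a context at a position if its prefix up to that position does. The operators $\nxt$ and $\until$ have their linear-time meaning and keep the context. At the last position of a finite play, $\nxt\psi$ is false.
\end{definition}

We write $M,s\Vdash\phi$ if $\phi$ is true at the one-state history $s$ under the empty context. A state formula is \textbf{$\XX$-valid} (\textbf{$\XX$-satisfiable}) if it is true at every (some) state of every (some) $\XX$-model.

\paragraph{Remarks}
Over $\mathsf{SID}$-models, this is the usual semantics of strategy contexts. Over all models, the operator of \cite{LJ24b} is expressed by $\rel\AG\com C\nxt\rel\AG\phi$.

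Executability is our way of extending the semantics to dependent agents, and the decidability theorem for two agents depends on it. If agents could commit to incompatible actions, thereby cutting the play short, then $[1][2]\Box\top$ would express independence at a nonterminal state.

\section{Axiomatizability and decidability for one or two agents}\label{sec:upper}

In this section there are two agents, unless stated otherwise. From now on, whenever $i\in\{1,2\}$, the letter $j$ denotes the other element of $\{1,2\}$.

\subsection{Our approach: reduction to trees}

We proceed in three steps. First, we define trees that describe deterministic models, and translate formulas into monadic second-order logic (MSO) over these trees. Second, we unfold an arbitrary deterministic model into such a tree. Third, we run a tree automaton on a truncated unfolding, and describe its behaviour at each state in first-order logic.

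Our trees have a root, height at most $\omega$, arbitrary branching, and labels from a finite set. They may have leaves.

A \textbf{tree automaton} has a finite set $Q$ of states, an initial state $q_0$, and priorities $\Omega:Q\to\mathbb N$. For each $q\in Q$ and label $\ell$, it has a first-order sentence $\Delta(q,\ell)$ with equality, in which the elements of $Q$ occur as unary predicates, and only positively. The acceptance game starts with $q_0$ at the root. With $q$ at a node labelled $\ell$, Eve interprets the predicates on the children of the node so that $\Delta(q,\ell)$ holds. Adam then picks some $q'$ and a child in its interpretation. A player who cannot move loses. Eve wins an infinite match if the highest priority met infinitely often is even. The tree is accepted if Eve has a winning strategy.

\begin{fact}[\cite{Wal02}; see also \cite{CFVZ18}]\label{fact:mso}
It is decidable whether an MSO sentence is true in some tree. From an MSO sentence, one can compute a tree automaton that accepts exactly the trees in which it is true.
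\end{fact}

We also use two standard facts about games. In a parity game with finitely many priorities, Eve has one positional strategy that wins from all her winning positions \cite{EJ91}. The winner of a game on a finite graph with an $\omega$-regular winning condition exists and is computable \cite{BL69}.

\subsection{Scaffolds and their models}

\begin{definition}[Scaffolds]
A \textbf{scaffold} is a tree with three kinds of nodes: \textbf{state nodes}, labelled by sets of atoms; \textbf{action nodes}, each owned by agent $1$ or $2$; and \textbf{links}. It meets the following conditions.
\begin{enumerate}
\item The root is a state node. The children of state nodes are action nodes, called \textbf{openings}. All other action nodes are called \textbf{replies}.
\item An opening has at least one child, and all its children are links. The children of a reply are links or replies.
\item The children of a link are exactly one state node and at least one reply.
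\item The nearest action node strictly above a reply, called its \textbf{partner}, is owned by the other agent.
\end{enumerate}
The \textbf{home} of an action node is the nearest state node above it. Its \textbf{rank} is the number of action nodes strictly between it and its home.
\end{definition}

Openings have rank $0$. A reply has the same home as its partner, and its rank is greater by one.

\begin{definition}[The model of a scaffold]
The model $N(T)$ of a scaffold $T$ has the state nodes as states, with their labels, and the action nodes and a dummy as actions. Each reply $v$ forms a profile with its partner. At the home of $v$, the only outcome of this profile is the state child of the nearest link above $v$. In all other cases, the set of outcomes is empty.
\end{definition}

The model $N(T)$ is deterministic. Every action node $u$ is available to its owner at its home. The outcomes of $u$ are the state children of the links directly below $u$ and, if $u$ is a reply, the state child of the nearest link above $u$. Every state node ends exactly one history from the root, and we identify it with this history.

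On $N(T)$, we also use a \textbf{ranked semantics}. It differs from Definition~\ref{def:sem} in one respect: an operator $\com C$ that lies in the scope of exactly $k$ other such operators ranges only over strategies whose actions have rank at most $k+1$.

\begin{lemma}[Translation]\label{lem:translation}
From a state formula $\phi$, one can compute MSO sentences $\phi^\circ$ and $\phi^\bullet$ such that, for every scaffold $T$ over the atoms of $\phi$:
\begin{enumerate}
\item $T\models\phi^\circ$ iff $\phi$ is true at the root of $N(T)$;
\item $T\models\phi^\bullet$ iff $\phi$ is true at the root of $N(T)$ in the ranked semantics.
\end{enumerate}
\end{lemma}

\begin{proof}
Homes, partners, outcomes, and the property of having rank at most $k$ are MSO-definable. A strategy of $i$ is a set of action nodes owned by $i$ that has, for each nonterminal state node, exactly one member with that home. Plays and the sets $\Reach(x,\kappa)$ are sets of state nodes, and their defining conditions are expressible in MSO. So the semantic clauses can be transcribed, with one set variable for each agent in the context. The domain of the context and the bound on ranks are determined by the position of the subformula in $\phi$.
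\end{proof}

\subsection{Unfolding lemma}

\begin{definition}[Unfoldings]
Let $M$ be a deterministic model and $s_0$ a state. The scaffold $T(M,s_0)$ is generated from a state node with description $s_0$ by the following rules. Every child is a new node, even if its description has occurred before. An action node with $i$ in its description is owned by $i$.
\begin{itemize}
\item A state node $s$ has the label $\lab(s)$. It has an opening $(s,i,\alpha)$ for each agent $i$ and each action $\alpha$ available to $i$ at $s$.
\item An opening $(s,i,\alpha)$ has a link $(s,i,\alpha,t)$ for each $t\in\out_i(s,\alpha)$.
\item A link $(s,i,\alpha,t)$ has a state node $t$. It has a reply $(s,j,\beta,t)$ for each action $\beta$ of $j$ that leads, together with $\alpha$, from $s$ to $t$.
\item A reply $(s,i,\alpha,t)$ has a link $(s,i,\alpha,t')$ for each $t'\in\out_i(s,\alpha)\setminus\{t\}$. It has a reply $(s,j,\beta,t)$ for each action $\beta$ of $j$ that leads, together with $\alpha$, from $s$ to $t$.
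\end{itemize}
For $d\in\mathbb N$, the scaffold $T_d(M,s_0)$ results from deleting everything strictly below the action nodes of rank $d+1$.
\end{definition}

Let $\pi$ send each state node to the state describing it, and each action node to the action in its description. Let $x$ be a state node and $u$ an action node with home $x$. The rules immediately give the following properties of $N(T(M,s_0))$.
\begin{itemize}
\item[(P1)] $\pi$ preserves labels and maps the successors of $x$ onto those of $\pi(x)$. Every action available to an agent at $\pi(x)$ is the image of an opening of that agent at $x$.
\item[(P2)] If a profile has the outcome $y$ at $x$, its image has the outcome $\pi(y)$ at $\pi(x)$.
\item[(P3)] $\pi$ maps the outcomes of $u$ \emph{bijectively} onto the outcomes of $\pi(u)$.
\item[(P4)] Every action compatible with $\pi(u)$ at $\pi(x)$ is the image of a reply whose partner is $u$.
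\end{itemize}
In $N(T_d(M,s_0))$, (P1) and (P2) still hold, and (P3) and (P4) hold when $u$ has rank at most $d$.

\begin{lemma}[Unfolding]\label{lem:unfolding}
Let $M$ be a deterministic two-agent model, and let $\phi$ have quantifier depth at most $d$. The following are equivalent:
\begin{enumerate}
\item $M,s_0\Vdash\phi$;
\item $T(M,s_0)\models\phi^\circ$;
\item $T_d(M,s_0)\models\phi^\bullet$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N$ be either $N(T(M,s_0))$ with the ordinary semantics, or $N(T_d(M,s_0))$ with the ranked semantics. In the second case, all strategies under consideration use ranks at most $d$, so (P3) and (P4) apply to their actions. For a state node $x$, let $\hat x$ be the image under $\pi$ of its history.

A strategy $\sigma'$ in $N$ \textbf{matches} a strategy $\sigma$ of the same agent in $M$ at $x$ if
\[
\sigma(\hat y)=\pi(\sigma'(y))\quad\text{for all nonterminal }y\in\Reach(x,\sigma').
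\]
Here $\sigma'$ is viewed as a one-agent context. A context $\kappa'$ in $N$ \textbf{corresponds} to a context $\kappa$ in $M$ at $x$ if they have the same domain, each $\kappa'_i$ matches $\kappa_i$ at $x$, and $\kappa'$ is executable at $x$. Assume that $\kappa'$ corresponds to $\kappa$ at $x$.

\textbf{Claim 1: $\kappa$ is executable at $\hat x$, and $\pi$ maps the plays of $\kappa'$ from $x$ onto the plays of $\kappa$ from $\hat x$. Correspondence persists along these plays, and under release.}

We have $\Reach(x,\kappa')\subseteq\Reach(x,\kappa'_i)$ for each $i\in\dom(\kappa')$. So, at a nonterminal $y\in\Reach(x,\kappa')$, the joint action $\kappa(\hat y)$ is the image of the available joint action $\kappa'(y)$. By (P1), (P3) or (P2), according as the domain has zero, one or two agents, $\pi$ maps the outcomes of $\kappa'(y)$ onto those of $\kappa(\hat y)$. The last case uses determinism. The first sentence of the claim follows by projecting and lifting step by step. For the second, note that $\Reach(y,\kappa'_i)\subseteq\Reach(x,\kappa'_i)$, and that contexts with at most one agent are executable.

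\textbf{Claim 2: if $\kappa'[\sigma']$ is executable at $x$, then it corresponds at $x$ to $\kappa[\sigma]$ for some $\sigma$ with the same domain as $\sigma'$.}

Let $i\in\dom(\sigma')$. By (P3) and induction on the length of histories, $y\mapsto\hat y$ is injective on $\Reach(x,\sigma'_i)$. So we may put $\sigma_i(\hat y)=\pi(\sigma'_i(y))$ for the nonterminal $y$ in this set, and extend $\sigma_i$ arbitrarily.

\textbf{Claim 3: if $\kappa[\sigma]$ is executable at $\hat x$, then $\kappa'[\sigma']$ corresponds to it at $x$ for some $\sigma'$ with the same domain as $\sigma$. If $\kappa'$ uses ranks at most $k$, then $\sigma'$ can be chosen to use ranks at most $k+1$.}

Put $\eta=\kappa[\sigma]$. We construct $\eta'=\kappa'[\sigma']$. If $\sigma$ is empty, there is nothing to do. By (P1), any strategy in $M$ is matched by a strategy that plays only openings. This settles the case where $\eta$ has one agent.

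Let $\eta$ have two agents, and choose $j\in\dom(\sigma)$. If $i\notin\dom(\sigma)$, let $\eta'_i=\kappa'_i$. Otherwise, let $\eta'_i$ match $\eta_i$ by openings. Now let $y$ be nonterminal. If $\eta_j(\hat y)$ is compatible with $\pi(\eta'_i(y))$, let $\eta'_j(y)$ be a reply with partner $\eta'_i(y)$ and image $\eta_j(\hat y)$, which exists by (P4). Otherwise, let it be the opening with that image. Then $\eta'_j$ matches $\eta_j$, and the bound on ranks holds.

It remains to check executability. Suppose $y\in\Reach(x,\eta')$ is nonterminal and $\hat y\in\Reach(\hat x,\eta)$. Since $y\in\Reach(x,\eta'_i)$, we have $\pi(\eta'_i(y))=\eta_i(\hat y)$. As $\eta$ is executable, this action is compatible with $\eta_j(\hat y)$. So $\eta'(y)$ is available. By (P2), its outcome $z$ satisfies $\hat z\in\Reach(\hat x,\eta)$. By induction from $y=x$, the context $\eta'$ is executable.

\medskip
We now argue by simultaneous induction on the subformulas of $\phi$. State formulas have the same truth value at $(x,\kappa')$ and $(\hat x,\kappa)$. Path formulas have the same truth value on a play of $\kappa'$ and on its image, at all positions from $x$ on. In the ranked case, we assert this for contexts $\kappa'$ whose ranks are bounded by the number of operators $\com C$ above the subformula. Claim~1 covers release and the temporal operators. Claims~1--3 cover $\com C$. The empty contexts correspond at the root, so Lemma~\ref{lem:translation} finishes the proof.
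\end{proof}

\subsection{Decidability}

\begin{theorem}[Decidability]\label{thm:decidable}
$\XX$-validity is decidable if $n=2$ and $\XX\in\{\mathsf D,\mathsf{SD}\}$, and if $n=1$ and $\XX\in\ES$.
\end{theorem}

\begin{proof}
Let $n=2$. By Lemmas~\ref{lem:translation} and~\ref{lem:unfolding}, $\phi$ is $\mathsf D$-satisfiable iff some scaffold satisfies $\phi^\circ$. It is $\mathsf{SD}$-satisfiable iff some scaffold in which every state node has a child satisfies $\phi^\circ$. Being a scaffold is MSO-definable, so Fact~\ref{fact:mso} applies.

Let $n=1$. Independence holds trivially. Given a model, add a second agent who chooses the outcome: the profile $(\alpha,t)$ has the set of outcomes $\{t\}\cap\out(s,\alpha)$. This gives a deterministic two-agent model. Conversely, every two-agent model gives a one-agent model with the outcome function $\out_1$. Both constructions preserve seriality and the truth of one-agent formulas. Determinism of the one-agent model means that every available action of agent $1$ has one outcome. This condition survives unfolding by (P3), and is MSO-definable on scaffolds. So the same procedure works.
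\end{proof}

\subsection{Reduction to first-order logic}

The unfolding of an independent model is usually not independent. To handle independence, and other assumptions, we keep the original one-step games in view.

\begin{definition}[Games]
A \textbf{game} is a structure $(A_1,A_2,O,G)$, where $G\subseteq A_1\times A_2\times O$ is the graph of a partial function from $A_1\times A_2$ to $O$, and each element of $A_1$, $A_2$ and $O$ occurs in a triple of $G$. The three sorts may be empty; a further dummy element keeps the structure nonempty.

The game at a state of a deterministic model consists of the available actions, the successors, and the outcome function. For a class $\mathcal K$ of games, a \textbf{$\mathcal K$-model} is a deterministic two-agent model all of whose games are in $\mathcal K$.
\end{definition}

Seriality, independence and clearness are first-order properties of games.

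\begin{theorem}[Reduction]\label{thm:reduction}
Let $\mathcal K$ be a class of games defined by a recursively enumerable set of first-order sentences. Then the set of $\ATLsc$-formulas valid in all $\mathcal K$-models is recursively enumerable.
\end{theorem}

\begin{proof}
We give a procedure that halts on $\phi$ iff $\phi$ has no $\mathcal K$-model. Let $d$ be the quantifier depth of $\phi$, and compute a tree automaton for $\phi^\bullet$. By Lemma~\ref{lem:unfolding}, it accepts $T_d(M,s)$ iff $M,s\Vdash\phi$. Labels are restricted to the atoms of $\phi$.

\paragraph{Blocks and colours}
The \textbf{block} of a state node of $T_d(M,s_0)$ is the part of the tree from this node down to the next state nodes, called the \textbf{exits}. Ranks are bounded, so the height of blocks is bounded in terms of $d$. Apart from the labels of the exits, the block of a node describing $s$ depends only on $\lab(s)$ and the game at $s$. Each exit describes an element of $O$.

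A \textbf{colour} is a subset of $Q\times\Omega[Q]\times Q$. A \textbf{coloured game} is a game with a colour for each element of $O$, represented by finitely many unary predicates.

\textbf{Claim 1.} For each $q\in Q$ and set of atoms $\ell$, one can compute a first-order sentence $\theta_{q,\ell}$ that is true in a coloured game iff the following holds. Starting with $q$ at the top of the block for this game and $\ell$, Eve can force that either Adam gets stuck, or the match reaches an exit $t$ with an automaton state $q'$ such that $(q,p,q')$ is in the colour of $t$. Here $p$ is the highest priority met on the way.

Call the kind, agent and rank of a node its \emph{shape}, where a link takes the rank of its parent, and the top and the exits count as two shapes. There are finitely many shapes. The part of the block below a node is determined by its shape and by the at most two elements $\alpha,t$ of the game in its description. By the unfolding rules, its children are indexed by a disjoint union of at most two sets, each first-order definable from $\alpha,t$.

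For each shape, current automaton state $q'$, and highest priority $p$ so far, we write a formula $W_{q',p}(\alpha,t)$ saying that Eve can achieve her aim from there. We work upward from the bottom of the block. At an exit, the formula says that $(q,p,q')$ is in the colour of $t$. At any other node, take the transition sentence for $q'$ and the label of the node. Let its quantifiers range over the definable index sets of the children. Replace each predicate $q''$ by the formula $W_{q'',\max(p,\Omega(q''))}$ for the shape of the child. Transition sentences are positive, so Eve has a successful move iff the largest safe interpretation of the predicates is a legal move. This is what the formula says. The formula for the top is $\theta_{q,\ell}$. This proves the claim.

\paragraph{A finite satisfiability game}
Let $P\subseteq Q$ and let $Z$ be a set of colours. Call $(P,Z)$ \textbf{feasible} if, for some $\ell$, some game in $\mathcal K$ can be coloured with colours from $Z$ so that it satisfies $\bigwedge_{q\in P}\theta_{q,\ell}$.

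Builder and Spoiler play the following game, starting at $\{q_0\}$. At position $P$, Builder chooses $Z$ such that $(P,Z)$ is feasible. Spoiler chooses $\xi\in Z$. The next position is
\[
\{q'\mid(q,p,q')\in\xi\text{ for some }q\in P\text{ and some }p\}.
\]
A player who cannot move loses. If Spoiler chooses $\xi_1,\xi_2,\dots$, a \textbf{trace} is an infinite sequence $q_0,p_1,q_1,p_2,\dots$ with $(q_{k-1},p_k,q_k)\in\xi_k$ for all $k\geq1$. Builder wins if, on every trace, the highest priority $p_k$ occurring infinitely often is even. This condition is $\omega$-regular.

\textbf{Claim 2.} Builder has a winning strategy iff $\phi$ has a $\mathcal K$-model.

Assume Builder has a winning strategy. We build a tree-shaped model, attaching to each state $s$ a partial match that follows the strategy and ends at a position $P_s$. The root gets the initial position. At $s$, let $Z$ be Builder's move, and take a label and a coloured game that witness the feasibility of $(P_s,Z)$. Give $s$ this label and this game, with new states as its outcomes. To each outcome, attach the match extended by its colour. The result $M$ is a $\mathcal K$-model.

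Eve plays on its truncated unfolding block by block. When she enters a block for $s$ with $q\in P_s$, she uses the strategy provided by Claim~1. If the match reaches an exit $t$ with $q'$, then $q'\in P_t$, so she can continue. An infinite match crosses infinitely many blocks, and its triples $(q,p,q')$ form a trace of a match won by Builder. Hence Eve wins, and $\phi$ is true at the root of $M$.

Conversely, let $M$ be a $\mathcal K$-model with $M,s_0\Vdash\phi$. Form a graph with one block for each state of $M$, identifying each exit $t$ with the top of the block of $t$. Distinct children of a node stay distinct, since a link has only one state child. So $T_d(M,s_0)$ is the unravelling of this graph from $s_0$, and Eve wins the acceptance game on the graph from $(q_0,s_0)$. Fix a positional strategy that wins from all her winning positions.

Colour the game at each state $s$ as follows. The colour of a successor $t$ consists of all $(q,p,q')$ such that $(q,s)$ is winning for Eve and some match from $(q,s)$ that follows her strategy leaves the block at $t$, with automaton state $q'$ and highest priority $p$. This coloured game satisfies $\theta_{q,\lab(s)}$ whenever $(q,s)$ is winning.

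Builder keeps track of a state $s$, initially $s_0$, such that $(q,s)$ is winning for all $q$ in the current position. She plays the set of colours used at $s$, and then passes to a successor that has the colour chosen by Spoiler. Her moves are feasible, and the invariant is kept. Since Eve's strategy is positional, the segments that witness the steps of a trace join up to one match following that strategy. So every trace meets the parity condition. This proves the claim.

\paragraph{The procedure}
There are finitely many pairs $(P,Z)$ and finitely many labels. By the completeness theorem for first-order logic, the infeasible pairs can be enumerated. At each stage of the enumeration, solve the finite game in which Builder may use every pair that has not yet been listed. Halt if Spoiler wins.

If he wins at some stage, he wins the true game, where Builder has no additional moves. Conversely, from some stage on, the game being solved is the true game. By Claim~2, the procedure halts iff $\phi$ has no $\mathcal K$-model.
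\end{proof}

Thus, the validity of a formula is always certified by finitely many first-order derivations and a strategy in a finite game.

\section{Lower bounds}\label{sec:lower}

In this section $n\geq2$. All formulas are built from atoms, Boolean connectives, $\rel C$, $\Box$, and $\com C$ applied to state formulas. Since $\com C\phi$ is equivalent to $\com C(\bot\until\phi)$, they belong to the unstarred logic $\mathsf{ATL}_{sc}$.

\subsection{Marks}

Fix $r\geq1$ and put $K=\{0,1\}^r$. Take atoms $p^i_k$ for $i\in\{1,2\}$ and $1\leq k\leq r$. The \textbf{mark} of an action available to $i$ at a state is the element of $K$ whose $k$th bit is $1$ iff all outcomes of the action satisfy $p^i_k$. Put
\[
m^i_k:=\rel{\AG\setminus\{i\}}\Box p^i_k .
\]
At a nonterminal history, with $i$ in the context, this formula reads the $k$th bit of the mark of the action that $i$ is about to play. Expressions such as $m^i=v$ and $m^i\in U$ abbreviate the evident Boolean combinations of the $m^i_k$. Put
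\[
\fm{Free}:=\Box\Big(\Box\top\wedge\bigwedge_{i\in\{1,2\}}\bigwedge_{v\in K}[i]\com j(m^j=v)\Big).
\]
Let $M,s\Vdash\fm{Free}$. Then $s$ and its successors are nonterminal. A strategy $\sigma$ of agent $1$ or $2$ has a \textbf{first action} $\sigma(s)$ and a \textbf{marking}, which sends each successor $t$ of $s$ to the mark of $\sigma(st)$.

\begin{lemma}[Marking]\label{lem:marking}
Let $M,s\Vdash\fm{Free}$, let $\beta$ be available to $j$ at $s$, and let $\nu$ be any function from the successors of $s$ to $K$. Then $j$ has a strategy with first action $\beta$ and marking $\nu$. Given a strategy of $i$ whose first action is compatible with $\beta$, it can be chosen so that the two strategies form a context executable at $s$.
\end{lemma}

\begin{proof}
Every available action of one agent is compatible with some action of the other. So it suffices to prove the second statement. Let $\sigma$ be the strategy of $i$. At $s$, agent $j$ plays $\beta$. At $st$, she plays an action with mark $\nu(t)$ that is compatible with $\sigma(st)$. It exists by $\fm{Free}$. Elsewhere, she plays any action compatible with that of $\sigma$.
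\end{proof}

Thus, at $s$, the operators $\com1$ and $\com2$ quantify over a first action, compatible with that of the other agent, together with an arbitrary marking.

To build a model below, we describe only the root $s$ and the labels of its successors. The rest is always the same. At each successor, agents $1$ and $2$ independently choose $v_1,v_2\in K$, and every other agent has one action. The outcome is a new state where $p^i_k$ is true iff the $k$th bit of $v_i$ is $1$. These last states have one available profile, which loops. Away from the root, such a model is serial, independent, deterministic and clear, and $\fm{Free}$ is true at the root.

\subsection{Interpreting second-order logic}

A \textbf{set sentence} is built from atoms $Y_k\subseteq Y_l$ and $E(Y_k)$ by Boolean connectives and quantifiers over set variables. It is interpreted in pairs $(V,\mathcal E)$, where $V\neq\emptyset$ and $\mathcal E\subseteq\mathcal P(V)$. Variables range over all subsets of $V$, and $E(Y)$ means $Y\in\mathcal E$. A graph is viewed as the pair in which $\mathcal E$ consists of the sets of vertices that include an edge.

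\begin{fact}\label{fact:so}
From a sentence $\chi$ of full second-order logic, one can compute a set sentence $\theta$ such that: if $\chi$ is valid, $\theta$ is true in no pair; otherwise, $\theta$ is true in some graph with at least one edge.
\end{fact}

This combines standard reductions. With a pairing function, relations are coded by sets, so $\neg\chi$ is equisatisfiable with an MSO sentence; see \cite{Sha91}. Structures of a finite signature are first-order interpretable in graphs \cite[Section~5.5]{Hod93}, so we may take an MSO sentence about graphs with at least one edge. Finally, represent vertices by singletons, and read ``$x$ and $y$ are adjacent'' as ``$x\neq y$ and $E(\{x,y\})$''. The resulting set sentence is true in an arbitrary pair $(V,\mathcal E)$ iff the graph formed by the two-element members of $\mathcal E$ satisfies the MSO sentence.

\begin{theorem}[Second-order hardness]\label{thm:so}
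Validity in full second-order logic is many-one reducible to:
\begin{enumerate}
\item $\XX$-validity, if $n=2$ and $\mathsf D\notin\XX$, or if $n\geq3$ and $\XX\in\ES$;
\item validity in clear $\mathsf{SID}$-models, if $n\geq3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta$ be as in Fact~\ref{fact:so}, with variables $Y_1,\dots,Y_r$. In each case, we compute a formula such that any model of it in the class gives a pair satisfying $\theta$, and any graph with an edge satisfying $\theta$ gives a model of it in the class. The negation of this formula is the required reduction.

\paragraph{The formula for (1)}
Take a new atom $\fm{el}$, for ``element''. Put
\[
\fm{Full}:=\neg\Box\fm{el}\wedge\neg\Box\neg\fm{el},
\qquad
\fm{Edge}^i_k:=\com j\Box(\fm{el}\wedge m^i_k).
\]
Let $\fm{Agree}:=[1,2](\fm{Full}\to\zeta_1\wedge\zeta_2\wedge\zeta)$, where
\begin{align*}
\zeta_i&:=\Box(\fm{el}\to m^i_1)\to\rel j\Box(\fm{el}\to m^i_1),\\
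\zeta&:=\Box\big(\fm{el}\to(m^1_1\leftrightarrow m^2_1)\big)\to(\fm{Edge}^1_1\leftrightarrow\fm{Edge}^2_1).
\end{align*}
Define two translations $\tr_1,\tr_2$, commuting with the Boolean connectives:
\begin{align*}
\tr_i(Y_k\subseteq Y_l)&:=\rel j\Box(\fm{el}\wedge m^i_k\to m^i_l),\\
\tr_i(E(Y_k))&:=\fm{Edge}^i_k,\\
\tr_i(\exists Y_k\,\chi)&:=\com j\Big(\fm{Full}\wedge\Box\Big(\fm{el}\to\bigwedge_{l\neq k}(m^i_l\leftrightarrow m^j_l)\Big)\wedge\tr_j(\chi)\Big).
\end{align*}
In $\tr_i$, agent $i$ holds the values of all the variables. At each quantifier, the other agent copies them, changes one, and takes over. The formula is
\[
\fm{Free}\wedge\fm{Agree}\wedge\com{1,2}(\fm{Full}\wedge\tr_1(\theta)).
\]

\paragraph{From a model to a pair}
Let the formula be true at a state $s$ of any model. For an action $\alpha$ available to agent $1$ or $2$ at $s$, let $V_\alpha$ be the set of its outcomes that satisfy $\fm{el}$. Let $\mathcal E_\alpha$ consist of those $Y\subseteq V_\alpha$ that include all outcomes of some available joint action of $\{1,2\}$ extending $\alpha$. Call a compatible pair $(\alpha,\beta)$ \emph{full} if some but not all of its outcomes satisfy $\fm{el}$.

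\textbf{Claim: if $(\alpha,\beta)$ is full, then $V_\alpha$ and $V_\beta$ both equal the set of outcomes of $(\alpha,\beta)$ that satisfy $\fm{el}$, and $\mathcal E_\alpha=\mathcal E_\beta$.}

By Lemma~\ref{lem:marking}, the agents can play $\alpha$ and $\beta$ and set their first bit exactly on the outcomes of $(\alpha,\beta)$. Then $\zeta_1$ and $\zeta_2$ show that $V_\alpha$ and $V_\beta$ are included in this set of outcomes, which gives the first statement. Next, let both set their first bit exactly on a given $Y\subseteq V_\alpha$. Then $\zeta$ says that $Y\in\mathcal E_\alpha$ iff $Y\in\mathcal E_\beta$. This proves the claim.

Consider an executable context with domain $\{1,2\}$ whose first actions form a full pair. Let agent $i$ have first action $\alpha$ and marking $\mu$. Then $\tr_i(\chi)$ is true at $s$ iff $\chi$ is true in $(V_\alpha,\mathcal E_\alpha)$ when each $Y_k$ denotes the set of $t\in V_\alpha$ at which the $k$th bit of $\mu$ is $1$. This follows by induction on $\chi$. The atomic and Boolean cases are immediate. In the quantifier case, the first two conjuncts say that $j$ chooses an action $\beta$ forming a full pair with $\alpha$, and a marking that agrees with $\mu$ on $V_\alpha$ outside the $k$th bit. Such a $\beta$ exists. By the claim, it determines the same pair as $\alpha$. By Lemma~\ref{lem:marking}, the $k$th bit can define any subset of $V_\alpha$. So the induction goes through, and $\theta$ is true in some pair.

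\paragraph{From a graph to a model}
Let $\theta$ be true in a graph with vertex set $V$. First let $n=2$. The successors of the root are the vertices, where $\fm{el}$ is true, and one state $z$, where it is false. The actions of each agent are $*$ and the edges. For edges $e,e'$, viewed as two-element sets, put
\[
\out(s,(*,*))=V\cup\{z\},\quad\out(s,(*,e))=\out(s,(e,*))=e,\quad\out(s,(e,e'))=\{z\}.
\]
This gives an $\mathsf{SI}$-model. Its only full pair is $(*,*)$, and for both agents $(V_*,\mathcal E_*)$ is the given graph. So $\fm{Agree}$ holds, and by the induction above, so does the whole formula.

For $n\geq3$, let agent $3$ name a successor. The outcome is that successor if it belongs to the set just specified, and a fixed member of that set otherwise. Further agents have one action. This gives an $\mathsf{SID}$-model with the same function $\out_{\{1,2\}}$, so the formula is still true. This proves (1).

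\paragraph{The proof of (2)}
In a clear model, different pairs of actions share no outcomes. So we take the available joint actions of $B=\AG\setminus\{1,2\}$ as the elements. Take a new atom $\fm{inc}$, and put
\begin{align*}
\fm{Unif}^i&:=[B]\bigwedge_k\big([j]\Box m^i_k\vee[j]\Box\neg m^i_k\big),\\
\tr'_i(Y_k\subseteq Y_l)&:=\rel j\Box(m^i_k\to m^i_l),\\
\tr'_i(E(Y_k))&:=\com j\big(\fm{Unif}^j\wedge\Box(m^i_k\leftrightarrow m^j_k)\wedge\com i\Box(\fm{inc}\to m^j_k)\big),\\
\tr'_i(\exists Y_k\,\chi)&:=\com j\Big(\fm{Unif}^j\wedge\Box\bigwedge_{l\neq k}(m^i_l\leftrightarrow m^j_l)\wedge\tr'_j(\chi)\Big).
\end{align*}
The formula is $\fm{Free}\wedge\com1(\fm{Unif}^1\wedge\tr'_1(\theta))$.

Let $\fm{Free}$ be true at a state $s$ of a clear $\mathsf{SID}$-model. Let $V$ be the set of joint actions available to $B$ at $s$, and let $f(\alpha,\beta,\gamma)$ be the outcome when $1$, $2$ and $B$ play $\alpha$, $\beta$ and $\gamma$. Let $\mathcal E$ consist of those $Y\subseteq V$ that include $\{\gamma\mid f(\alpha,\beta,\gamma)\text{ satisfies }\fm{inc}\}$ for some available $\alpha,\beta$.

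The formula $\fm{Unif}^i$ says that, on the outcomes of her first action, the marking of $i$ depends only on $\gamma$. Such a strategy determines a function $V\to K$, that is, values for $Y_1,\dots,Y_r$. As $f$ is injective, Lemma~\ref{lem:marking} shows that every such function arises, with any first action. Hence, by induction, under a context with domain $\{i\}$ or $\{1,2\}$ that satisfies $\fm{Unif}^i$, the formula $\tr'_i(\chi)$ is true iff $\chi$ is true in $(V,\mathcal E)$ with these values. In the clause for $E$, the two operators choose both $\alpha$ and $\beta$ afresh.

So a model of the formula gives a pair satisfying $\theta$. Conversely, given a graph with an edge, let agent $1$ choose an edge and agent $3$ a vertex, and give the others one action. Each profile has its own outcome, where $\fm{inc}$ is true iff the vertex is on the edge. Then $(V,\mathcal E)$ is the given graph.
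\end{proof}

\subsection{Tilings}

It remains to show that, under independence, the conclusion of Theorem~\ref{thm:reduction} cannot be improved to decidability.

\begin{theorem}[$\Sigma^0_1$-hardness]\label{thm:tiling}
If $n=2$ and $\XX\in\{\mathsf{ID},\mathsf{SID}\}$, then $\XX$-validity is $\Sigma^0_1$-hard.
\end{theorem}

\begin{proof}
Given $H_1,H_2\subseteq K\times K$, a \emph{tiling} is a function $\tau:\mathbb N^2\to K$ with $(\tau(x,y),\tau(x+1,y))\in H_1$ and $(\tau(x,y),\tau(x,y+1))\in H_2$ for all $x,y$. Nonexistence of a tiling is $\Sigma^0_1$-complete \cite{Ber66}; unusable tiles can be added to give the tile set the form $K=\{0,1\}^r$. We compute a formula that has an $\mathsf{SID}$-model if there is a tiling, and has no $\mathsf{ID}$-model otherwise.

\paragraph{An equality test}
Let $P_1=K\cup\{*\}$ and $P_2=K\cup\{v'\mid v\in K\}$, where $*$ and the $v'$ are new symbols. For $a,b,v\in K$, put
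\[
U_{*,v'}=\{v\},\qquad U_{a,v'}=K\setminus\{v\},\qquad U_{a,b}=\{a\},\qquad U_{*,b}=\emptyset.
\]

\textbf{Claim: let $u_a,w_b\in K$ for $a\in P_1$ and $b\in P_2$. If $u_a\in U_{a,b}$ implies $w_b\in U_{a,b}$ for all $a,b$, then $u_a=w_b=u_*$ for all $a,b\in K$.}

Let $v=u_*$. The pair $(*,v')$ gives $w_{v'}=v$. The pairs $(a,v')$ then give $u_a=v$, and the pairs $(v,b)$ give $w_b=v$.

\paragraph{The formula}
The \emph{sorts} of agent $i$ are the \emph{point sorts} in $P_i$, two \emph{edge sorts} $\mathsf{ed}_0,\mathsf{ed}_1$, and a \emph{probe sort} $\mathsf{pr}$. Take atoms $c^i_0,c^i_1$, and $q^i_a$ for each sort $a$ of $i$. Put $c^i:=c^i_0\vee c^i_1$. The atom $c^i_\delta$ will be true at the points of parity $\delta$ on the $i$th axis. An action of $i$ has sort $a$ if one of its outcomes satisfies $q^i_a$. This is expressed by $\fm{Sort}^i_a:=\com j\Box q^i_a$.

For $a\in P_i\setminus K$, put $\fm{Step}^i_a:=\top$. For $a\in K$, put
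\[
\fm{Step}^i_a:=\bigwedge_{\delta\in\{0,1\}}\Big(\fm{Sort}^j_{\mathsf{ed}_\delta}\to\Box\big((c^j_\delta\wedge m^i\neq a)\vee(c^j_{1-\delta}\wedge(a,m^i)\in H_j)\big)\Big).
\]
For $a\in P_1$ and $b\in P_2$, respectively, put
\begin{align*}
\fm{Good}^1_a&:=\fm{Sort}^1_a\wedge[2]\Big(\fm{Step}^1_a\wedge\bigwedge_{b\in P_2}\big(\fm{Sort}^2_b\to\Box(c^1\vee(c^2\wedge m^1\notin U_{a,b}))\big)\Big),\\
\fm{Good}^2_b&:=\fm{Sort}^2_b\wedge[1]\Big(\fm{Step}^2_b\wedge\bigwedge_{a\in P_1}\big(\fm{Sort}^1_a\to\Box(c^1\to m^2\in U_{a,b})\big)\Big).
\end{align*}
The truth of $\fm{Good}^i_a$ depends only on the strategy of $i$. Our formula is the conjunction of $\fm{Free}$ and the following formulas, for $i\in\{1,2\}$ and $\delta\in\{0,1\}$.
\begin{itemize}
\item[(T1)] $\com j(\fm{Sort}^j_{\mathsf{pr}}\wedge\com i\Box c^i_0)$.
\item[(T2)] $[j]\big(\fm{Sort}^j_{\mathsf{pr}}\wedge\com i\Box(c^i_\delta\wedge m^j_1)\to\com i(\Box(c^i_\delta\wedge m^j_1)\wedge\chi)\big)$, for $\chi=\fm{Good}^i_a$ with $a\in P_i$, and for $\chi=\fm{Sort}^i_{\mathsf{ed}_\delta}\wedge\com j(\fm{Sort}^j_{\mathsf{pr}}\wedge\Box c^i_{1-\delta})$.
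\item[(T3)] $[i]\big(\fm{Sort}^i_a\to\neg(\com j\Box(c\wedge m^i_1)\wedge\com j\Box(c\wedge\neg m^i_1))\big)$, for point sorts $a$ with $c=c^i$, and for edge sorts $a$ with $c=c^i_\delta$.
\end{itemize}

\paragraph{From a model to a tiling}
Let the formula be true at a state of an $\mathsf{ID}$-model. By Lemma~\ref{lem:marking}, (T3) says that an action of sort $a$ has at most one outcome satisfying $c$.

For each $i$, we find successors $t^i_0,t^i_1,\dots$ such that $t^i_x$ satisfies $c^i_{x\bmod2}$ and is an outcome of a probe of $j$. The first is given by (T1). Given $t^i_x$, apply (T2) with $\delta=x\bmod2$ to such a probe, with the first bit set only at $t^i_x$. For each $a\in P_i$, we get a strategy $\sigma^i_{x,a}$ that satisfies $\fm{Good}^i_a$ and whose first action has the outcome $t^i_x$. We also get an action $e^i_x$ of sort $\mathsf{ed}_\delta$ that has as outcomes both $t^i_x$ and a suitable $t^i_{x+1}$. By (T3), these actions have no other outcomes satisfying $c^i$, and the only outcome of $e^i_x$ satisfying $c^i_\delta$ is $t^i_x$, while the only one satisfying $c^i_{1-\delta}$ is $t^i_{x+1}$.

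Fix $x,y$. Let $u_a$ be the mark of $\sigma^1_{x,a}$ at $t^2_y$, and $w_b$ the mark of $\sigma^2_{y,b}$ at $t^1_x$. By independence, the first actions of these two strategies have a joint outcome $t$. If $t$ satisfies $c^1$, then $t=t^1_x$, and $\fm{Good}^2_b$ gives $w_b\in U_{a,b}$. Otherwise, $\fm{Good}^1_a$ gives $t=t^2_y$ and $u_a\notin U_{a,b}$. By the claim, the $u_a$ and $w_b$ with $a,b\in K$ have a common value. Call it $\tau(x,y)$.

Let $a=\tau(x,y)$, and play $\sigma^1_{x,a}$ against $e^2_y$. The mark of $\sigma^1_{x,a}$ at $t^2_y$ is $a$, so the first disjunct in $\fm{Step}^1_a$ fails. Hence the outcome is $t^2_{y+1}$ and $(a,\tau(x,y+1))\in H_2$. Playing $\sigma^2_{y,a}$ against $e^1_x$ likewise gives $(a,\tau(x+1,y))\in H_1$. So $\tau$ is a tiling.

\paragraph{From a tiling to a model}
Let $\tau$ be a tiling. Put $\tau_1(x,y)=\tau(x,y)$ and $\tau_2(x,y)=\tau(y,x)$. The successors of the root are states $t^i_x$ labelled $c^i_{x\bmod2}$, states $o^i_a$ labelled $q^i_a$, and an unlabelled state $z$. Agent $i$ has point actions $(x,a)$ of sort $a\in P_i$, edge actions $e_x$ of sort $\mathsf{ed}_{x\bmod2}$, two probes $\mathsf{pr}_0,\mathsf{pr}_1$, and an action $\mathsf{ask}$ of no sort. The outcomes are as follows.
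\begin{itemize}
\item An action of $i$ of sort $a$, against $\mathsf{ask}$, gives $o^i_a$.
\item $(x,a)$ of $i$, against $\mathsf{pr}_{x\bmod2}$, gives $t^i_x$.
\item $e_x$ of $i$, against $\mathsf{pr}_\delta$, gives whichever of $t^i_x,t^i_{x+1}$ has an index of parity $\delta$.
\item $(x,a)$ of agent $1$, against $(y,b)$, gives $t^1_x$ if $\tau(x,y)\in U_{a,b}$, and $t^2_y$ otherwise.
\item $(x,a)$ of $i$ with $a\in K$, against $e_y$, gives $t^j_{y+1}$ if $\tau_i(x,y)=a$, and $t^j_y$ otherwise.
\item Every other pair of these actions gives $z$.
\end{itemize}
This is an $\mathsf{SID}$-model. By the first clause, actions have exactly the announced sorts. By the fourth and fifth, a strategy of $i$ with first action $(x,a)$ and mark $\tau_i(x,y)$ at each $t^j_y$ satisfies $\fm{Good}^i_a$. The second and third clauses now give (T1) and (T2). Finally, the only outcome of $(x,a)$ satisfying $c^i$ is $t^i_x$, and those of $e_x$ are $t^i_x$ and $t^i_{x+1}$. This gives (T3).
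\end{proof}

\section{Classification of the eight logics}\label{sec:class}

\subsection{The classification theorem}

\begin{theorem}[Classification]\label{thm:main}
Let $\XX\in\ES$, and let there be $n\geq1$ agents. Under the semantics of Definition~\ref{def:sem}, the set of $\XX$-valid formulas of $\ATLsc$ is:
\begin{enumerate}
\item decidable, if $n=1$, or if $n=2$ and $\XX\in\{\mathsf D,\mathsf{SD}\}$;
\item $\Sigma^0_1$-complete, if $n=2$ and $\XX\in\{\mathsf{ID},\mathsf{SID}\}$;
\item many-one equivalent to the set of valid sentences of full second-order logic, in all other cases.
\end{enumerate}
In particular, it is recursively axiomatizable iff $n=1$, or $n=2$ and $\mathsf D\in\XX$. The same holds for $\mathsf{ATL}_{sc}$.
\end{theorem}

\begin{proof}
Item (1) is Theorem~\ref{thm:decidable}. Item (2) follows from Theorems~\ref{thm:reduction} and~\ref{thm:tiling}. Hardness in (3) is Theorem~\ref{thm:so}.

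For the converse reduction in (3), note that every model fits into an infinite domain, together with a copy of $\mathbb N$ and a coding of finite sequences. Second-order logic can say that given relations are such data for an $\XX$-model. Strategies are then functions on codes of histories, and plays are sets of such codes. So Definition~\ref{def:sem} can be transcribed, and universal quantification over the data expresses $\XX$-validity.

The lower bounds use only formulas of $\mathsf{ATL}_{sc}$, which gives the last statement.
\end{proof}

\subsection{Basic Strategy Logic}

We take $\mathsf{BSL}$ in the following form. Formulas are built from atoms by Boolean connectives, $\nxt$, $\until$, and one quantifier $\exists_a$ for each agent $a$. They are evaluated in an $\mathsf{SID}$-model, at a history and a profile of perfect-recall strategies for all agents. The temporal operators follow the unique play of the profile, and $\exists_a$ replaces the strategy of $a$. A formula is valid if it is true at all states under all profiles. Histories record either states alone, as so far, or both states and action profiles.

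\begin{corollary}[Axiomatizability of $\mathsf{BSL}$]\label{cor:bsl}
With either notion of history, $\mathsf{BSL}$ is recursively axiomatizable iff $n\leq2$.
\end{corollary}

\begin{proof}
Reading $\exists_a$ as $\com a$ turns a $\mathsf{BSL}$-formula into a path formula $\psi$. It is true under all profiles iff $\neg\com\AG\neg\psi$ is true.

Conversely, for each coalition $B$, define a translation $\phi\mapsto\phi^B$ into $\mathsf{BSL}$. It fixes atoms, commutes with the Boolean and temporal operators, and satisfies
\[
(\rel C\phi)^B=\phi^{B\setminus C},\qquad(\com C\psi)^B=\exists_C\,\forall_{\AG\setminus(B\cup C)}\,\psi^{B\cup C}.
\]
In an $\mathsf{SID}$-model, the plays of a context are exactly the plays of the profiles extending it. So, by induction, $\phi^B$ is true under a profile iff $\phi$ is true under its restriction to $B$. Hence the two validity problems reduce to each other over any class of $\mathsf{SID}$-models. For histories of states, apply Theorem~\ref{thm:main}.

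Validity for histories that record actions is ordinary validity over clear $\mathsf{SID}$-models. Indeed, in a clear model the states of a history determine its profiles. Conversely, recording the last profile in each state makes any model clear, and turns its histories with actions into histories of states. For $n\geq3$, apply Theorem~\ref{thm:so}(2). For $n=2$, apply Theorem~\ref{thm:reduction} to the serial, independent and clear games. For $n=1$, require in addition that agent $2$ has exactly one action.
\end{proof}

\section{Further work}\label{sec:further}

Theorem~\ref{thm:main} identifies the cases in which a complete axiomatic system can exist. Our certificates of validity pass through automata and first-order logic. Do the four deterministic two-agent logics have finite Hilbert systems that extend the systems of \cite{LJ24b}?

The decision procedure of Theorem~\ref{thm:decidable} uses MSO and gives no elementary bound. We have not determined the exact complexity of the decidable cases.

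Finally, the second-order lower bound for two agents uses a profile with arbitrarily many outcomes, while the positive results for two agents allow only one. What happens when the number of outcomes of a profile is bounded by a constant greater than one?

\end{document}
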